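\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\title{Long-Term Memory in the Zero-Temperature Dynamics\\
of a Family of Mixed Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N\to\infty$ dynamical equations for a quench from infinite
to zero temperature of the mixed spherical spin glasses whose covariance
satisfies $\xi''(q)=(1-\gamma q)^{-a}$, with $0<a<2$ and $0<\gamma<1$.
Without any ansatz on the long-time behaviour, we prove that the magnetization
stays above $c\,(\log t)^{-9/2}$ at large times, so that it cannot vanish as a
power of $t$. It tends to zero if and only if the energy tends to that of the
ground state. Otherwise all two-time correlations stay above a positive
constant, and ergodicity is strongly broken. Either a power-law relaxation of
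the energy or a non-constant monotone aging function forces this second case.
We do not determine which of the two cases occurs.

\vspace{1cm}
\noindent PACS numbers 75.10, 64.70, 05.70
\end{abstract}

\newpage

The mean-field theory of aging rests on the idea that a glass forgets every
finite part of its history. This is the `weak' ergodicity breaking of Bouchaud
\cite{Bou}. Cugliandolo and Kurchan \cite{CK} built on it their asymptotic
solution of the pure spherical $p$-spin model, in which the correlation is a
function of $t'/t$, the magnetization vanishes as $t^{-\nu}$, and the energy
stays above its equilibrium value. They ended by asking whether the memory of
other systems is equally weak. The same hypothesis was soon applied to models
with full replica symmetry breaking \cite{CK94,FM,CLD}.

The question is still disputed. Numerical work on the Ising spin glass on
mean-field graphs \cite{Ber} and on mixed spherical models
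\cite{FFR,FZ,LSD,CR} suggests `strong' ergodicity breaking, in which the
overlap with the initial configuration has a positive limit. For a random
start, Folena and Zamponi \cite{FZ} found that either this happens or
forgetting sets in at unobservably late times. On the other hand, the recent
asymptotic solutions of ref.~\cite{LCLR}, which assume ultrametricity and
local equilibration, forget the initial condition. In the phase with a
continuum of effective temperatures they reach the algorithmic energy bound.

Rigorous work has established the dynamical equations \cite{BDG,DS}, their
solution at high temperature \cite{DGM} and for $p=2$ \cite{BDG01}, and the
threshold energy of pure models in the limit of low temperature \cite{Sel}. We
know of no earlier result on how slowly a mixed model forgets a random start
in its glassy phase.

Our purpose is to answer the question of ref.~\cite{CK}, in the negative, for
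a two-parameter family of mixtures at zero temperature. Their covariance
function $\xi$ is given by
\begin{equation}
\xi''(q)=(1-\gamma q)^{-a},\qquad \xi(0)=\xi'(0)=0,\qquad
0<a<2,\quad 0<\gamma<1 .
\label{family}
\end{equation}
These are spherical analogues of the power-law random potentials of
refs.~\cite{FM,CLD}. Since $\xi''^{-1/2}$ is concave and there is no field,
they have full replica symmetry breaking, and their ground-state energy per
spin is $-E$, where $E=\int_0^1\sqrt{\xi''(q)}\,dq$ \cite{CSen,Sub}. (This
static fact serves only to interpret $E$.)

Let $C(t,t')$, $G(t,t')$ and $\cE(t)$ be the correlation, the response and the
energy per spin for $N\to\infty$, defined by eqs.~(\ref{corr})--(\ref{mu})
below. The magnetization and the residual energy are
\[
m(t)=C(t,0)=G(t,0),\qquad g(t)=\cE(t)+E .
\]
Throughout, $c$ and $K$ denote positive constants that depend only on $a$ and
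$\gamma$ and may change from line to line. For the zero-temperature quench of
any model (\ref{family}) we prove the following.

\medskip
{\it i. Memory fades at most logarithmically.} For all $0\le t'\le t$,
\[
C(t,t')\ \ge\ c\,[\log(2+t)]^{-9/2}.
\]
In particular $t^{\nu}m(t)\to\infty$ for every $\nu>0$.

\medskip
{\it ii. The residual energy controls the memory.} For all $0\le t'\le t$ we
have $C(t,t')\ge c\,g(t)^{3/2}$, and
\[
c\,g(t)^{3/2}\ \le\ m(t)\ \le\ \sqrt{2g(t)} .
\]

{\it iii. There are only two possibilities.} The function $g(t)$ decreases to
a limit $g_\infty\ge0$. If $g_\infty>0$, ergodicity is strongly broken:
$\inf_{t,t'}C(t,t')>0$. If $g_\infty=0$, then $C(t,t')\to0$ as $t\to\infty$
for each $t'$, but $g(t)\ge c\,[\log(2+t)]^{-9}$. In this case, for every
integer $k\ge1$,
\begin{equation}
\int_0^t du\,G(t,u)\,C^k(t,u)\ \longrightarrow\
\frac{1}{\sqrt{\xi''(1)}}+\int_0^1dq\,\frac{\xi'''(q)}{2\,\xi''(q)^{3/2}}\,q^k .
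\label{Pd}
\end{equation}

{\it iv. Ordinary aging implies strong ergodicity breaking.} We have
$g_\infty>0$ if $\cE(t)$ or $m(t)$ converges with an error $O(t^{-\nu})$ for
some $\nu>0$. We also have $g_\infty>0$ if there is an aging function. By this
we mean that, for some continuous increasing $h$ with $h(\infty)=\infty$ and
every $\alpha\in(0,1)$, $C(t,t')\to{\cal C}(\alpha)$ as $t'\to\infty$ with
$h(t')/h(t)=\alpha$, where $\cal C$ is non-decreasing and not constant.

\medskip
{\it v. Finite mixtures behave in the same way for a very long time.} If $\xi$
is truncated at a sufficiently large degree $P$, the bound on $C$ in {\it i}
holds as long as $\log(2+t)\le e^{cP}$.

\medskip
Thus the aging function and the loss of memory, which go together in the
solution of ref.~\cite{CK}, exclude each other in the models (\ref{family}).
This is so for arbitrarily small $\gamma$, although $\gamma=0$ is the
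two-spin model, where $m(t)\sim t^{-3/4}$ \cite{CD}. We make no claim for
positive temperature or for other mixtures.

Writing $\xi(q)=\sum_{p\ge2}\xi_pq^p$, the Hamiltonian is
\[
H=-\sum_{p\ge2}\sqrt{\xi_p}\;N^{-(p-1)/2}\sum_{i_1,\dots,i_p}
J_{i_1\dots i_p}\,s_{i_1}\cdots s_{i_p},
\]
with independent standard Gaussian couplings. The spins follow
$\partial_ts_i=-\partial H/\partial s_i-\mu(t)s_i$, where $\mu(t)$ keeps
$\sum_is_i^2=N$. By rotation invariance, a uniformly random start is
equivalent to $s_i(0)=1$, for which $C(t,0)$ is the magnetization. The
mean-field equations \cite{CK,CHS} for $t\ge t'$ are
\begin{align}
\partial_tC(t,t')&=-\mu(t)C(t,t')+\int_0^tdu\,\Sigma(t,u)C(u,t')
+\int_0^{t'}du\,\xi'(C(t,u))G(t',u),\label{corr}\\
\partial_tG(t,t')&=-\mu(t)G(t,t')+\int_{t'}^tdu\,\Sigma(t,u)G(u,t'),
\label{resp}
\end{align}
with $\Sigma=\xi''(C)\,G$, $C$ symmetric, $C(t,t)=G(t,t)=1$, and
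\begin{equation}
\mu(t)=\int_0^tdu\,[C\xi''(C)+\xi'(C)]\,G,\qquad
\cE(t)=-\int_0^tdu\,\xi'(C)\,G ,
\label{mu}
\end{equation}
where $C$ and $G$ are evaluated at $(t,u)$. A continuous solution is unique by
Gronwall's inequality. When $\xi$ has radius of convergence larger than one,
this solution is the limit of Langevin dynamics as $N\to\infty$, then the
constraint is made rigid, and then the temperature is sent to zero
(ref.~\cite{DS}, Theorem 1.8, Proposition 1.10 and Remark 1.11). All our
statements concern these equations.

\vspace{0.5cm}

Before turning to long times we describe the landscape on which the motion
takes place. Eqs.~(\ref{corr})--(\ref{mu}) are themselves the gradient flow of
a non-random function on a Hilbert sphere. The construction is in the spirit
of the tree expansions used for iterative algorithms \cite{BLM}, and of the
free-probability description of eq.~(\ref{resp}) \cite{GM}.

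Consider finite rooted trees in which the children of each vertex are ordered
and each leaf carries a label in $[0,1]$. The one-vertex tree has one leaf.
Let $\cH$ be the real $L^2$ space of functions of such labelled trees, with
counting measure on shapes and Lebesgue measure on labels. Write
$\xi'(q)=\sum_{k\ge1}b_k^2q^k$ with $b_k>0$, so that $b_1=1$. For $x\in\cH$,
define $\Phi(x)$ to be zero on one-vertex trees, and to be
$b_k\,x(T_1)\cdots x(T_k)$ on a tree whose root carries the subtrees
$T_1,\dots,T_k$. Let $\Phi_k(x)$ be the part with root degree $k$.

The map $\Phi$ has bounded derivatives of every order on a ball of radius
larger than one. If $A(x)$ is its derivative, then
\begin{equation}
\begin{gathered}
\ip{\Phi(x)}{\Phi(y)}=\xi'(\ip xy),\qquad A(x)^*\Phi(y)=\xi''(\ip xy)\,y,\\
A(x)^*A(x)h=\xi''(|x|^2)\,h+\xi'''(|x|^2)\ip xh\,x .
\end{gathered}
\label{kernel}
\end{equation}
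The last two identities follow by differentiating the first. For $|x|=1$ put
\[
U(x)=\ip x{\Phi(x)},\qquad g(x)=E-U(x),\qquad
\nabla U(x)=\Phi(x)+A(x)^*x=\mu(x)\,x+v(x),
\]
where $v(x)$ is orthogonal to $x$.

Let $\sigma_0$ be the indicator function of the one-vertex trees, and solve
$\partial_t\sigma=v(\sigma)$ with $\sigma(0)=\sigma_0$. The map $\nabla U$
preserves the cone of non-negative functions, and therefore so does the flow.
Set $C(t,t')=\ip{\sigma(t)}{\sigma(t')}\in[0,1]$ and $\mu(t)=\mu(\sigma(t))$,
and define $G$ by eq.~(\ref{resp}). This $G$ exists for all times and is
positive. Indeed, once $\mu$ is removed by an integrating factor, the
successive approximations increase and are dominated by those with $\xi''(C)$
replaced by the constant $\xi''(1)$, which converge to a Bessel function.

We claim that
\begin{equation}
\sigma(t)=G(t,0)\,\sigma_0+\int_0^tdu\,G(t,u)\,\Phi(\sigma(u)).
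\label{rep}
\end{equation}
Call the right side $y(t)$. By eqs.~(\ref{resp}) and (\ref{kernel}),
\[
\partial_ty=-\mu y+\Phi(\sigma)+\int_0^tdu\,\Sigma(t,u)y(u),\qquad
A(\sigma)^*y=\int_0^tdu\,\Sigma(t,u)\sigma(u).
\]
Hence $\Delta=\sigma-y$ solves the linear equation
$\partial_t\Delta=(A(\sigma)^*-\mu)\Delta+\int_0^t\Sigma\Delta$ with
$\Delta(0)=0$, and it vanishes.

Taking the scalar product of $\partial_t\sigma(t)$ with $\sigma(t')$ now gives
eqs.~(\ref{corr}) and (\ref{mu}), so we have constructed the solution. It
satisfies $\cE(t)=-U(\sigma(t))$ and $C(t,0)=G(t,0)$. With $v(t)=v(\sigma(t))$
we have $g(t)=g(\sigma(t))$ and $\partial_tg=-|v|^2$.

The labels provide a decomposition of $\cH$. Call the largest label of a tree
its {\it level}, and let $P_r$ be the restriction to trees of level at most
$r$. These projections increase continuously from $P_0=0$ to $P_1=1$, and
\begin{equation}
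P_r\Phi(x)=\Phi(P_rx),\qquad \ip{P_rx}{y}=\int_0^rdr'\,\ip{x_{r'}}{y_{r'}},
\label{level}
\end{equation}
where $x_r$ is the restriction of $x$ to level exactly $r$. A dot will denote
$d/dr$. We also put $\omega=\sqrt{\xi''(1)}$ and
$\chi(q)=\xi''(q)^{-1/2}\in[1/\omega,1]$. The landscape has three properties
that we shall need.

\medskip
{\it (A) Energy. For $|x|=1$, define $x^\sharp$ by
$x^\sharp_r=\chi(|P_rx|^2)\,\Phi(x)_r$. Then}
\begin{equation}
|x-x^\sharp|^2\le2g(x).
\label{gap}
\end{equation}
In particular $g\ge0$. This is a form of the algorithmic bound of
ref.~\cite{HS}, and $x=x^\sharp$ is the rule followed by incremental
optimization algorithms \cite{Sub,AMS}.

To prove it, let $q(r)=|P_rx|^2$. Differentiating $|P_r\Phi(x)|^2=\xi'(q)$
shows that $|x^\sharp_r|^2=|x_r|^2=\dot q$. Therefore
\[
U(x)=\int_0^1dr\,\frac{\ip{x_r}{x^\sharp_r}}{\chi(q)}
=E-\frac12\int_0^1dr\,\frac{|x_r-x^\sharp_r|^2}{\chi(q)},
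\]
and (\ref{gap}) follows from $\chi\le1$.

\medskip
{\it (B) Marginality. For $|x|=1$,}
\begin{equation}
\mu(x)\le2\omega+K|v(x)|^{4/5}.
\label{marg}
\end{equation}
That the dynamics cannot find strictly stable minima is known qualitatively
\cite{HS2}. Our argument will need an exponent larger than $3/4$.

Suppose that $\varepsilon=\mu(x)-2\omega>0$, and write $A=A(x)$ and $v=v(x)$.
Given a small $\psi>0$, choose $r$ so that $y=P_rx$ and $z=x-y$ satisfy
$|z|^2=\psi$. Put
\[
d=\omega z-[\Phi(x)-\Phi(y)],\qquad w=Az-[\Phi(x)-\Phi(y)],\qquad
\zeta=\ip zd .
\]
Taylor's formula gives $|w|\le K\psi$. Expanding
$|\omega z-d|^2=\xi'(1)-\xi'(1-\psi)$ gives
\begin{equation}
0\le\zeta\le K(|d|^2+\psi^2).
\label{zeta}
\end{equation}
By (\ref{level}), $A$ preserves the kernel of $P_r$, and $d$ is the projection
of $d_0=\omega x-\Phi(x)$ on this kernel. By (\ref{kernel}) and the definition
of $v$, $A^*d_0=\omega(d_0+\varepsilon x+v)$. Hence, whenever $P_rh=0$,
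\begin{equation}
\ip{Ah}d=\omega\ip h{d+\varepsilon z+v},\qquad
\ip{Ah}w=\xi'''(1)\,\psi\,\ip hz ,
\label{two}
\end{equation}
the second identity being a direct consequence of (\ref{kernel}).

Take first $h=d$. Since $|Ad|^2=\omega^2|d|^2+\xi'''(1)\zeta^2$ and
$\varepsilon\zeta\ge0$,
\[
|\omega d-Ad|^2=\xi'''(1)\zeta^2-2\omega^2(\varepsilon\zeta+\ip dv)
\le K(\zeta^2+|d||v|).
\]
It follows that
\[
\omega\ip dw=\ip{\omega d-Ad}w+\xi'''(1)\psi\zeta
\le K\psi\big(\zeta+\sqrt{|d||v|}\big).
\]
Take next $h=z$ in the first identity (\ref{two}), and use $Az=\omega z-d+w$
and (\ref{zeta}):
\[
\omega\varepsilon\psi=-|d|^2+\ip dw-\omega\ip zv
\le-(1-K\psi)|d|^2+K\psi^3+K\psi\sqrt{|d||v|}+\omega\sqrt\psi\,|v| .
\]
For $\psi$ below a fixed constant we may maximize over $|d|$, and obtain
\[
\varepsilon\le K\big(\psi^2+\psi^{1/3}|v|^{2/3}+\psi^{-1/2}|v|\big).
\]
The choice $\psi=|v|^{2/5}$ (or $\psi\to0$ if $v=0$) proves (\ref{marg}) for
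small $|v|$. For the other values it holds because $\mu$ is bounded.

\medskip
{\it (C) Ultrametricity. If $x,y,z$ are unit vectors with
$g(x),g(y),g(z)\le\eta^3$, where $\eta>0$, then}
\begin{equation}
\ip xz\ge\min\{\ip xy,\ip yz\}-K\eta .
\label{ultra}
\end{equation}
For three points of a trajectory this is the dynamical ultrametricity proposed
in ref.~\cite{CK94}. Its connection with logarithmic time dependence was
discussed in ref.~\cite{BBK}.

We may assume $\eta<1$. Consider one pair $x,y$ and put
\[
Q(r)=\ip{P_rx}{P_ry},\qquad D(r)=|P_r(x-y)|^2,\qquad
e(r)=|x_r-x^\sharp_r|+|y_r-y^\sharp_r| .
\]
Then $D$ is non-decreasing, $\int|\dot Q|\le1$, and $\int e^2\le8\eta^3$ by
(\ref{gap}). Let $\chi_1=\chi(|P_rx|^2)$, $\chi_2=\chi(|P_ry|^2)$ and
$\rho=\chi_1\chi_2\,\xi''(Q)$. Expanding $\xi''$ in powers expresses
$2(1-\rho)$ as a sum of squares. Keeping the first two,
\[
2(1-\rho)\ge(\chi_1-\chi_2)^2+a\gamma\,|\chi_1P_rx-\chi_2P_ry|^2\ge cD .
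\]
By (\ref{level}), $\ip{x^\sharp_r}{y^\sharp_r}=\rho\dot Q$, so that
$|x^\sharp_r-y^\sharp_r|^2=\dot D+2(1-\rho)\dot Q$. But
$|x^\sharp_r-y^\sharp_r|$ differs from $\dot D^{1/2}=|x_r-y_r|$ by at most
$e$. Hence
\begin{equation}
D\,|\dot Q|\le K(e\,\dot D^{1/2}+e^2).
\label{DQ}
\end{equation}
This has two consequences:
\begin{equation}
\int_{D\ge\eta}|\dot Q|\le K\eta,\qquad\qquad
\big|\,Q(r)-|P_ry|^2\big|\le K\eta\quad\mbox{if }D(r)\le\eta .
\label{pair}
\end{equation}
The first follows from the Cauchy--Schwarz inequality and
$\int_{D\ge\eta}\dot D/D^2\le1/\eta$.

For the second, note that $|x_r|^2+|y_r|^2=\dot D+2\dot Q$. The derivative of
$Q-|P_ry|^2$ is $\ip{y_r}{x_r-y_r}$, whose modulus is thus at most
$\dot D+(2|\dot Q|\dot D)^{1/2}$. The integral of $(|\dot Q|\dot D)^{1/2}$
over $D\le\eta^2$ is at most $\eta$. By (\ref{DQ}) and H\"older's inequality,
its integral over $\eta^2<D\le\eta$ is at most
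\[
K\Big(\int e^2\Big)^{1/4}\Big(\int_0^\eta\frac{dD}{D^{2/3}}\Big)^{3/4}
+K\Big(\int e^2\Big)^{1/2}\Big(\log\frac1\eta\Big)^{1/2}\le K\eta .
\]

Return now to the three vectors. Let $r$ be the largest level at which both
$D_{xy}\le\eta$ and $D_{yz}\le\eta$. Exchanging $x$ and $z$ if necessary, we
have $r=1$ or $D_{xy}(r)=\eta$. In both cases (\ref{pair}) gives
$\ip xy\le|P_ry|^2+K\eta$. It also gives
\[
Q_{xz}(r)=Q_{xy}(r)+Q_{yz}(r)-|P_ry|^2+\ip{P_r(x-y)}{P_r(z-y)}
\ge|P_ry|^2-K\eta .
\]
Beyond level $r$, $Q_{xz}$ can lose at most $\eta/2$ while $D_{xz}<\eta$,
because $\dot Q\ge-\dot D/2$. By (\ref{pair}) it can lose at most $K\eta$
afterwards. This proves (\ref{ultra}).

\vspace{0.5cm}

We come to the dynamics. The idea is to resolve the initial configuration into
the eigenmodes of the two-spin coupling matrix, as one does for $p=2$
\cite{CD}, and to show that a narrow band of modes has not been damped.

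The map $V=\Phi_1$ is a linear isometry, with $V^*\sigma_0=0$ and
$V^*\Phi(x)=x$. The operator $V+V^*$ represents the two-spin matrix. The
vectors $V^j\sigma_0$ are orthonormal, so its spectral measure in the state
$\sigma_0$ is the semicircle law on $[-2,2]$. Introduce the memory kernel of
the higher-order interactions,
\[
M(t,u)=[\xi''(C(t,u))-1]\,G(t,u)\ \ge\ a\gamma\,C(t,u)\,G(t,u)\ \ge\ 0 .
\]
By (\ref{rep}), $A(\sigma)^*\sigma=V^*\sigma+\int_0^tdu\,M(t,u)\sigma(u)$.

Let $\Pi$ be the restriction to trees with a single leaf. It commutes with $V$
and $V^*$, and $\Pi\Phi(x)=V\Pi x$. Applying it to the flow gives a closed
linear equation for $\Pi\sigma$. Its solution is
$\Pi\sigma(t)=f(t,V+V^*)\,\sigma_0$, where $f(t)=f(t,\lambda)$ is the positive
solution of
\begin{equation}
\partial_tf(t)=[\lambda-\Lambda(t)]\,f(t)+\int_0^tdu\,M(t,u)\,[f(u)-f(t)],
\qquad f(0)=1 .
\label{mode}
\end{equation}
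Here $\Lambda(t)=\mu(t)-\int_0^tdu\,M(t,u)$. Since $(1-\Pi)\sigma$ is a
non-negative function,
\begin{equation}
C(t,t')\ge\int_{-2}^2\frac{d\lambda}{2\pi}\,\sqrt{4-\lambda^2}\;
f(t,\lambda)\,f(t',\lambda).
\label{semi}
\end{equation}

The last term in (\ref{mode}) only averages $f$ over its past. Damping thus
requires $\lambda<\Lambda(t)$, and for the family (\ref{family}) $\Lambda$
obeys an exact sum rule. With $\kappa=\gamma(2-a)>0$, direct integration gives
\begin{equation}
\xi''(q)-1=\gamma\,[q\xi''(q)+\xi'(q)]-\kappa\,\xi'(q),\qquad
2(1-\gamma)\,\omega+\kappa E=2 .
\label{ode}
\end{equation}
Comparing with (\ref{mu}), we find
\begin{equation}
\Lambda(t)=2-\kappa\,g(t)+(1-\gamma)\,[\mu(t)-2\omega].
\label{sum}
\end{equation}
In a marginal state, where $\mu=2\omega$, the modes within $\kappa g$ of the
spectral edge are therefore undamped. It remains to control the times at which
$\mu>2\omega$, and to treat the case in which $g$ is very small.

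For this we need to know that $M$ reaches far into the past. By (\ref{rep})
and (\ref{level}),
\[
\ip\sigma{\Phi_k(\sigma)}=b_k^2\int_0^tdu\,G\,C^k,\qquad
\ip{\sigma^\sharp}{\Phi_k(\sigma)}=b_k^2\int_0^1\chi(q)\,d(q^k).
\]
Since $|\Phi_k(\sigma)|=b_k$, property (A) gives, for $k\ge1$,
\begin{equation}
\Big|\int_0^tdu\,G(t,u)\,C^k(t,u)-\int q^k\,d\varrho(q)\Big|
\le\frac{\sqrt{2g(t)}}{b_k},
\label{mom}
\end{equation}
where $d\varrho=\chi(1)\,\delta_1+|\chi'(q)|\,dq$ on $[0,1]$.

By the Weierstrass theorem there is a polynomial $\pi$ that lies below the
indicator of $[0,1/2]$ on $[0,1]$ and has $\int q\,\pi(q)\,d\varrho>0$.
Applying (\ref{mom}) to its monomials, we obtain constants $c_0>0$ and
$0<g_0<1$ such that
\begin{equation}
\int_{\{u\le\tau:\ C(\tau,u)\le1/2\}}du\,M(\tau,u)\ge c_0
\qquad\mbox{whenever }g(\tau)<g_0 .
\label{far}
\end{equation}
For such $\tau$, let $\tau^-$ be the last time $u<\tau$ at which
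$C(\tau,u)\le1/2$. Then $|\sigma(\tau)-\sigma(\tau^-)|=1$.

We also need a lower bound on the energy dissipated around a given time.
Extend $U$ off the sphere as $W(x)=U(x/|x|)$. Then $\partial_tv=Bv$, with
$B=\nabla^2W(\sigma)$ symmetric. In particular $v$ never vanishes, since
$v(0)=\Phi(\sigma_0)\neq0$. Moreover,
\[
\partial_t^2\log|v|=2\,\frac{|Bv|^2|v|^2-\ip v{Bv}^2}{|v|^4}
+\frac{\nabla^3W(v,v,v)}{|v|^2}\ge-K|v| .
\]
In terms of the arc length $\ell$, this reads $d^2|v|/d\ell^2\ge-K$, while
$dg/d\ell=-|v|$.

Suppose that $\tau'<\tau<\tau''$, and that the trajectory has length at least
one on each of $[\tau',\tau]$ and $[\tau,\tau'']$. Leave $\tau$ in a direction
in which the derivative of $|v|$ is non-negative. Then $|v|\ge|v(\tau)|/2$
over a length $c|v(\tau)|^{1/2}\le1$, and so
\begin{equation}
g(\tau')-g(\tau'')\ge c\,|v(\tau)|^{3/2}.
\label{diss}
\end{equation}

\vspace{0.5cm}

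We can now bound the modes from below. Fix a final time $t$ and put
\[
\delta=\max\big\{g(t),\ c_1[\log(2+t)]^{-3}\big\},
\]
where $c_1<g_0(\log2)^3$ is a small constant to be chosen later. If
$\delta=g(t)$, let $t_*=t$. Otherwise let $t_*<t$ be the time at which
$g(t_*)=\delta$; it exists because $g(0)=E\ge1$. Fix a mode in the band
\begin{equation}
2-\kappa\delta/4\le\lambda\le2 ,
\label{band}
\end{equation}
which lies in $[3/2,2]$ by (\ref{ode}), and let $F(u)$ be the minimum of $f$
on $[0,u]$. We shall show that $F(t)\ge c$.

For $u\le t_*$ we have $g(u)\ge\delta$, so the sum rule and property (B) give
\begin{equation}
\Lambda(u)-\lambda\le\theta(u)-\frac\kappa2\,g(u),\qquad
\theta(u)\equiv K|v(u)|^{4/5}.
\label{kill}
\end{equation}
Call $\tau>0$ a {\it record} if $f(\tau)=F(\tau)$. At a record,
$\partial_tf\le0$ and the integrand in (\ref{mode}) is non-negative. If
moreover $g(\tau)<g_0$, then (\ref{far}) yields
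\[
0\le c_0\,[F(\tau^-)-F(\tau)]\le[\Lambda(\tau)-\lambda]\,F(\tau).
\]
Hence, at such a record,
\begin{equation}
\Lambda(\tau)\ge\lambda,\qquad
F(\tau)\ge F(\tau^-)\,e^{-[\Lambda(\tau)-\lambda]/c_0}.
\label{record}
\end{equation}
We follow $F$ through three successive epochs, the last two of which may be
empty.

\medskip
{\it First epoch: $u\le t_*$ and $g(u)\ge g_0$.} Here (\ref{kill}) implies
$\Lambda-\lambda\le K|v|^2$. The function $F$ is locally Lipschitz. At almost
every time, either its derivative vanishes, or the time is a record and
$\partial_tF=\partial_tf\ge-(\Lambda-\lambda)F$. Since $\int|v|^2\le E$, we get
$F\ge e^{-KE}$ throughout this epoch.

\medskip
{\it Second epoch: $u\le t_*$ and $g(u)<g_0$.} Let $\tau_1$ be a point where
$f$ attains its minimum on $[0,t_*]$. As long as $g(\tau_i)<g_0$, let
$\tau_{i+1}$ be a point where $f$ attains its minimum on $[0,\tau_i^-]$. The
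trajectory has length at least one between consecutive points, and its speed
is bounded. The sequence therefore stops at some $\tau_n$ in the first epoch.

Write $g_i=g(\tau_i)$, which increases with $i$, and
$\theta_i=\theta(\tau_i)$. By (\ref{kill}) and (\ref{record}),
\begin{equation}
F(t_*)\ge F(\tau_n)\,\exp\Big(-\frac1{c_0}\sum_{i<n}\theta_i\Big),\qquad
\theta_i\ge\frac\kappa2\,g_i\quad(i<n).
\label{chain}
\end{equation}
The term $\theta_1$ is bounded. For $1<i<n$, eq.~(\ref{diss}) gives
\[
\theta_i^{15/8}\le K\,(g_{i+1}-g_{i-1}).
\]
Group these indices according to the integer $j$ for which
$2^{-j-1}<g_{i+1}\le2^{-j}$. Each group consists of consecutive indices, and
its first member contributes at most $K2^{-8j/15}$. The other members have
$g_i>2^{-j-1}$. By the second inequality in (\ref{chain}), they satisfy
\[
\theta_i\le K\,2^{7j/8}\,(g_{i+1}-g_{i-1}),
\]
and their sum telescopes to at most $K2^{-j/8}$.

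Since $g\le E$, the values of $j$ are bounded below. Therefore
$\sum_{i<n}\theta_i\le K$, whatever the value of $n$, and $F(t_*)\ge c$. This
is where the exponent $4/5$ of (\ref{marg}) is used.

\medskip
{\it Third epoch: $t_*<u\le t$.} If this epoch is present, then
$g(u)\le\delta=c_1[\log(2+t)]^{-3}<g_0$ throughout it. Given
$t_*\le u\le\tau\le t$, cut $[u,\tau]$ into $2^k$ equal pieces of duration at
most one, with $k\le K\log(2+t)$. Across each piece,
$1-C\le\frac12\int|v|^2\le\delta/2$. Joining the pieces in pairs $k$ times and
using property (C), we find
\[
1-C(\tau,u)\le\delta/2+Kk\,\delta^{1/3}\le Kc_1^{1/3}.
\]
Choose $c_1$ so that this is less than $1/2$. Then $\tau^-\le t_*$ for every
$\tau$ in this epoch. If the minimum of $f$ on $[0,t]$ is attained at such a
$\tau$, a single application of (\ref{record}) gives $F(t)\ge c\,F(t_*)$,
because $\Lambda\le\mu\le K$. Otherwise $F(t)=F(t_*)$.

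\medskip
We have shown that $f(u,\lambda)\ge c$ for all $u\le t$ and all $\lambda$ in
the band (\ref{band}). This band has semicircle measure at least
$c\,\delta^{3/2}$, so (\ref{semi}) gives
\begin{equation}
C(t,t')\ge c\,\max\big\{g(t),\ [\log(2+t)]^{-3}\big\}^{3/2},
\qquad 0\le t'\le t .
\label{main}
\end{equation}
This proves {\it i} and the lower bounds in {\it ii}. The upper bound in
{\it ii} follows from (\ref{gap}), since $\sigma^\sharp$ is orthogonal to
$\sigma_0$.

For {\it iii}, eq.~(\ref{main}) gives $\inf C\ge c\,g_\infty^{3/2}$. Together
with $m^2\le2g$, it also gives $g(t)\ge c\,[\log(2+t)]^{-9}$.

Suppose that $g_\infty=0$. Then (\ref{Pd}) is the limit of (\ref{mom}). To see
that correlations vanish, let $\Pi_k$ be the restriction to trees of height at
most $k$. We have $\Pi_0\Phi=0$ and $\Pi_{k+1}\Phi(x)=\Phi(\Pi_kx)$, and
$|\Phi(x)|\le\omega|x|$ in the unit ball. By (\ref{gap}) and $\chi\le1$,
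\[
|\Pi_0\sigma|\le\sqrt{2g},\qquad
|\Pi_{k+1}\sigma|\le\sqrt{2g}+\omega\,|\Pi_k\sigma| .
\]
So $\Pi_k\sigma(t)\to0$ for each $k$. Hence $\sigma(t)$ tends weakly to zero,
and $C(t,t')\to0$ for each $t'$.

For {\it iv}, suppose again that $g_\infty=0$. Then $g(t)$ and $m(t)$ both
tend to zero, and neither is $O(t^{-\nu})$, by the bounds just proved. If
there were an aging function, we could apply property (C) to three diverging
times whose values of $h$ are in the ratios $1:\alpha:\alpha^2$. This would
give ${\cal C}(\alpha^2)\ge{\cal C}(\alpha)$ for all $\alpha\in(0,1)$. A
non-decreasing function with this property is constant, which is a
contradiction.

Finally, for {\it v}, set $b_k=0$ for $k\ge P$, and define $E$, $\omega$ and
$g$ with the truncated $\xi$. Properties (A)--(C) and eq.~(\ref{diss}) hold
with constants independent of $P\ge3$. So does (\ref{far}) for large $P$,
since it uses only finitely many moments and the truncated $\chi$ converges
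uniformly.

Only the sum rule changes. Keep the notation $b_k$ for the coefficients of the
full mixture. The first identity (\ref{ode}) acquires a term $-Pb_P^2q^{P-1}$
on its right side, and the second holds with $\le$ in place of $=$. Since
$b_P\le b_{P-1}$ and $\int GC^{P-1}\le1/b_{P-1}$, the right side of
(\ref{sum}) becomes an upper bound for $\Lambda$ once we add $Pb_{P-1}$. This
term is exponentially small in $P$. It is less than $\kappa\delta/4$ when $P$
is large and $\log(2+t)\le e^{cP}$. Then (\ref{kill}) still holds, and
(\ref{main}) follows as before.

\vspace{0.5cm}

The mechanism can be summarized as follows. A slow trajectory in the models
(\ref{family}) cannot be more than marginally stable. If it is also above the
ground state, the sum rule leaves a band of modes undamped, of width
proportional to $g$, and these modes keep the imprint of the initial
configuration. To forget, the system must close this band by approaching the
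ground state. There, however, the accessible configurations are almost
ultrametric, and decorrelation takes a time at least of order
$\exp(c\,g^{-1/3})$.

If the system does forget, everything else predicted for the continuous phase
in ref.~\cite{LCLR} about the energy and the integrated response follows
without an ansatz. The integrals in (\ref{Pd}) are those that define the
dynamical order parameter of ref.~\cite{CK}, and the density
$\xi'''/(2\xi''^{3/2})$ is the zero-temperature Parisi function \cite{CSen}.
But this regime is then approached only logarithmically, and it cannot be
reached by a power-law extrapolation. For our family, this proves a precise
form of the alternative suggested by the data of ref.~\cite{FZ}.

We have not been able to exclude the logarithmic case. By {\it iv}, it would
suffice to establish a power-law relaxation of the energy, with any exponent
and without knowing its limit.

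\end{document}
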